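\documentclass[a4paper,11pt]{article}

\usepackage{fullpage,microtype}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Pa}{\mathbf{Pa}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\PROMISE}{\texttt{REALIZABLE}-\texttt{LEARN}}
\newcommand{\LEARN}{\texttt{LEARN}}
\newcommand{\IS}{\texttt{CUBIC}-\texttt{IS}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
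\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}

\title{Hardness of Learning Parameter-Bounded Bayes Nets\\ via Parity Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bhattacharyya, Choo, Gayen, and Myrisiotis (2024) proved that finding a Bayes net with at most $p$ parameters for a given distribution is $\NP$-hard, even when such a net is promised to exist.
Their argument rests on the intricate reduction of Chickering, Heckerman, and Meek (JMLR 2004).
We replace both arguments by one short reduction from independent set in cubic graphs.
Our distribution consists of independent parity checks, so its conditional independences follow from counting bits.
The instances have a fixed alphabet, linearly many parameters, no hidden variables, and an easily computed independence oracle.
The same reduction shows that the problem stays hard when the parameter bound may be exceeded by some constant factor.
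We also include a short proof of the sample complexity bound of Bhattacharyya et al.
\end{abstract}

\section{Introduction}

A Bayes net \cite{Pearl} describes a joint distribution by a directed acyclic graph (DAG) on its variables, together with a table for each variable that gives its distribution conditioned on its parents.
The free entries of these tables are the \emph{parameters} of the net.
One distribution may have several quite different descriptions.
For example, let $X_1,X_2,X_3$ be uniformly random bits subject to $X_1\oplus X_2\oplus X_3=0$.
Any two of them are independent and determine the third.
A Bayes net may therefore generate them in any order, but whichever comes last needs both of the others as parents.
When many such checks share variables, the number of parameters depends on the order, and we shall see that a best order is hard to find.

Chickering, Heckerman, and Meek \cite{CMH03,CHM04} proved the $\NP$-hardness of \LEARN, the problem of deciding whether a distribution $\bbP$ is Markov with respect to some Bayes net with at most $p$ parameters.
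Here $\bbP$ is presented as a marginal of a Bayes net of bounded in-degree.
Bhattacharyya, Choo, Gayen, and Myrisiotis \cite{BCGM} deduced that the corresponding promise search problem is hard as well.
They run a hypothetical learner on the instances of \cite{CHM04} and test its output with an independence oracle.

Most of the difficulty in this route lies in the instances.
They come from a feedback arc set problem, with seven observed variables and one hidden variable for each arc.
Their analysis (see \cite[Section~3]{CMH03}) uses two substantial theorems.
One says that a particular choice of tables creates no independences beyond those shown by the graph.
The other is Chickering's characterization of inclusion between DAG models by edge additions and covered edge reversals \cite{Chickering02}.
This suggests a question:
\begin{quote}
Can the hardness of finding a small Bayes net be seen directly, on distributions whose Bayes nets can be recognized by inspection?
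\end{quote}

\subsection{Our Contributions}

\paragraph{Contribution 1.}
We give such a proof of the main theorem of \cite{BCGM}.

\begin{definition}[The \PROMISE\ problem \cite{BCGM}]
The input is a distribution $\bbP$ on variables $\bX$ and an integer $p$.
Call a Bayes net a \emph{solution} if it has at most $p$ parameters and $\bbP$ is Markov with respect to it.
The task is to find a solution, under the promise that there is one.
\end{definition}

\begin{theorem}
\label{thm:main}
\PROMISE\ is $\NP$-hard, even with an independence oracle.
This holds when all variables share a fixed alphabet, $p=\cO(|\bX|)$, and $\bbP$ is presented as a Bayes net of bounded in-degree with no hidden variables.
\end{theorem}

The proof uses two textbook facts: the ordered form of the Markov property, and the $\NP$-hardness of independent set in cubic graphs.
It needs neither of the two theorems mentioned above, and it never tests whether the learner's output is Markov.
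Because $p$ is linear, a solution is short, so the hardness does not come from the size of the output.

Our parameter count is an affine function of the size of an independent set.
This also yields the multiplicative gap conjectured in \cite[Section~6]{BCGM}.

\begin{corollary}
\label{cor:gap}
There is a constant $\alpha>1$ such that Theorem~\ref{thm:main} remains true when the output may have up to $\alpha p$ parameters.
\end{corollary}

\paragraph{Contribution 2.}
The other result of \cite{BCGM} is a sample complexity bound, which extends one of Brustle, Cai, and Daskalakis \cite{BCD}.
We follow their strategy, but avoid counting in-degree sequences.

\begin{theorem}
\label{thm:samples}
Let $0<\eps,\delta\le 1/2$, and let $\bbP$ be a distribution on $\Sigma^n$, $|\Sigma|\ge2$, that is Markov with respect to a Bayes net with at most $p$ parameters.
From
\[
\cO\!\left(\frac{p\log(n|\Sigma|/\eps)+\log(1/\delta)}{\eps^2}\right)
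\]
samples one can find a Bayes net with at most $p$ parameters whose distribution $\bbQ$ satisfies $\tv(\bbP,\bbQ)\le\eps$ with probability at least $1-\delta$.
\end{theorem}

This implies the bound of \cite{BCGM}, in which $\log(1/\delta)$ multiplies the sum of $p\log(n|\Sigma|/\eps)$ and a further nonnegative term.

\subsection{Paper Outline}

Section~\ref{sec:prelim} collects the background, and Section~\ref{sec:overview} explains the ideas.
Section~\ref{sec:hard} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:gap}.
Section~\ref{sec:samples}, which is independent of it, proves Theorem~\ref{thm:samples}.
Section~\ref{sec:conclusion} poses an open question.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Capital letters are variables, and bold capitals are sets of variables.
We write $\tv$ for total variation distance and $H$ for entropy in bits.
Recall that $\bS\ind\bT\mid\bW$ holds exactly when the conditional mutual information
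\begin{equation}
\label{eq:cmi}
H(\bS\cup\bW)+H(\bT\cup\bW)-H(\bS\cup\bT\cup\bW)-H(\bW)
\end{equation}
is zero.
An \emph{independence oracle} for $\bbP$ reports whether such a statement holds in $\bbP$.

\subsection{Graph-Theoretical Notions}

Let $\cG$ be a DAG on $\bX$, and let $\Pa(U)$ be the set of parents of $U$.
A distribution $\bbP$ is \emph{Markov} with respect to $\cG$, or to a Bayes net on $\cG$, if every d-separation of $\cG$ is a conditional independence of $\bbP$.
We use only the following equivalent form, which is valid for all distributions and for any fixed topological order of $\cG$ \cite{Pearl,LDLL}:
\begin{quote}
Given its parents, each variable is independent of its other predecessors in the order.
\end{quote}
By the chain rule, this says that $\bbP$ is the distribution of some Bayes net on $\cG$.
If each variable takes $q$ values, then the number of parameters of any Bayes net on $\cG$ is
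\begin{equation}
\label{eq:par}
(q-1)\sum_{U\in\bX}q^{|\Pa(U)|}
=(q-1)\Big(|\bX|+\sum_{U\in\bX}\big(q^{|\Pa(U)|}-1\big)\Big).
\end{equation}

\subsection{Some Problems of Interest}

\begin{definition}[The \IS\ decision problem]
Given a simple $3$-regular graph $\cH=(V,E)$ and an integer $0\le k\le|V|$, decide whether $\cH$ has an independent set of size $k$.
\end{definition}

This problem is $\NP$-complete \cite[Problem GT20]{GJ}; see also \cite{FSS}.
For Corollary~\ref{cor:gap} only, we need its approximation version: for some constant $\gamma>0$, it is $\NP$-hard to find, in a $3$-regular graph, an independent set of at least $1-\gamma$ times the maximum size \cite{BF,ALMSS}.

\subsection{Other Related Work}

Parity distributions, and the practice of combining independent distributions coordinatewise, are standard tools for realizing patterns of conditional independence; see Geiger and Pearl \cite{GP} and Studen\'y \cite{Studeny}.
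Lemma~\ref{lem:parity} is a calculation in that tradition.
What we add is the choice of checks and the count of parameters.

Bouckaert \cite{Bouckaert} showed that minimizing the number of \emph{arcs} is $\NP$-hard given an independence oracle.
Pe\~na \cite{Pena} proved hardness for a consensus of several DAGs with the fewest parameters.
When every check involves just two variables, our ordering problem becomes that of minimizing a convex function of the in-degrees of an acyclic orientation.
Hardness results for such objectives are due to Borradaile et al.\ \cite{Borradaile} and to Borsik and Madarasi \cite{BM}.
Our proof uses none of these hardness results.

\section{Technical Overview}
\label{sec:overview}

\subsection{\texorpdfstring{$\NP$}{NP}-Hardness of the Realizable Case}

In any ordering of the vertices of a graph, those that come after all their neighbors form an independent set.
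We arrange for each such vertex to save a fixed number of parameters.

As in the opening example, a parity check forces its last variable to take the others as parents.
We give each vertex $v$ one large check, on $v$, its neighbors, and two private variables.
We add two small checks, each pairing $v$ with one private variable.
If $v$ is last in the large check, the parents it takes settle both small checks for free.
Any other variable misses at least one small check, which must then be paid for separately.

\subsection{Approximately Learning Parameter-Bounded Bayes Networks}

A Bayes net has no more edges than parameters.
After its tables are rounded, it can therefore be written down with $\cO(p\log(n|\Sigma|/\eps))$ bits, graph included.
A standard minimum distance estimate chooses among these descriptions.

\section{\PROMISE\ is \texorpdfstring{$\NP$}{NP}-hard}
\label{sec:hard}

Let $\cH=(V,E)$ be a $3$-regular graph with $n$ vertices.
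For each $v\in V$, the set $\bX$ contains a variable $X_v$ and two \emph{private} variables $Y_v,Z_v$.
The vertex $v$ owns three \emph{blocks}, one large and two small:
\[
\bB_v=\{X_v,Y_v,Z_v\}\cup\{X_u: uv\in E\},
\qquad \{X_v,Y_v\},
\qquad \{X_v,Z_v\}.
\]
Each large block has six members, and each variable lies in at most six blocks.

To define $\bbP$, let every block, independently, deal one bit to each of its members, uniformly at random subject to the sum being even.
The value of a variable is the list of bits dealt to it, padded to length six with fresh fair bits.
Thus every variable takes $q=64$ values.

\begin{lemma}
\label{lem:parity}
\leavevmode
\begin{enumerate}
\item[(a)] For disjoint $\bS,\bT,\bW\subseteq\bX$, we have $\bS\ind\bT\mid\bW$ if and only if no block contained in $\bS\cup\bT\cup\bW$ meets both $\bS$ and $\bT$.
\item[(b)] Fix a topological order of a DAG $\cG$ on $\bX$. Then $\bbP$ is Markov with respect to $\cG$ if and only if the last member of every block has all its other members as parents.
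\end{enumerate}
\end{lemma}

\begin{proof}
Any proper subset of the bits dealt by a block is uniformly distributed, while the whole set falls short of full entropy by one bit.
Hence $H(\bS)$ equals $6|\bS|$ minus the number of blocks contained in $\bS$.
By inclusion--exclusion, \eqref{eq:cmi} counts the blocks contained in $\bS\cup\bT\cup\bW$ but in neither $\bS\cup\bW$ nor $\bT\cup\bW$.
This proves (a).
For (b), apply (a) to each variable $U$, with $\bS=\{U\}$, $\bW=\Pa(U)$, and $\bT$ the set of other predecessors of $U$.
\end{proof}

The rest is counting.
Define the strictly decreasing function
\[
p(k)=(q-1)\big(3n+n(q^5-1)+(n-k)(q-1)\big).
\]

\begin{lemma}
\label{lem:upper}
For every independent set $I$ of $\cH$, the distribution $\bbP$ is Markov with respect to a DAG $\cG_I$ with $p(|I|)$ parameters.
\end{lemma}

\begin{proof}
For $v\in I$, give $X_v$ the rest of $\bB_v$ as parents.
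For $v\notin I$, give $Z_v$ the rest of $\bB_v$ as parents, and give $Y_v$ the parent $X_v$.
There are no other edges; see Figure~\ref{fig:gadget}.
List first the parentless variables, then the remaining $X$'s, then the remaining $Y$'s, and then the remaining $Z$'s.
Since $I$ is independent, this is a topological order.
In every block, one member has all the others as parents, so Lemma~\ref{lem:parity}(b) applies.
There are $n$ variables with five parents and $n-|I|$ with one, and the rest have none.
Now use \eqref{eq:par}.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[var/.style={draw,circle,inner sep=2pt},
                    box/.style={draw,rounded corners,inner sep=5pt},
                    arr/.style={thick,-stealth}]
\node[box] (n1) at (0,0) {$X_u:\ uv\in E$};
\node[var] (x1) at (2.5,0) {$X_v$};
\node[var] (y1) at (1.7,1.3) {$Y_v$};
\node[var] (z1) at (3.3,1.3) {$Z_v$};
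\draw[arr] (n1) -- (x1);
\draw[arr] (y1) -- (x1);
\draw[arr] (z1) -- (x1);
\node[box] (n2) at (7,0) {$X_u:\ uv\in E$};
\node[var] (z2) at (9.5,0) {$Z_v$};
\node[var] (x2) at (8.7,1.3) {$X_v$};
\node[var] (y2) at (10.3,1.3) {$Y_v$};
\draw[arr] (n2) -- (z2);
\draw[arr] (x2) -- (z2);
\draw[arr] (y2) -- (z2);
\draw[arr] (x2) -- (y2);
\end{tikzpicture}
\caption{The edges that $v$ contributes to $\cG_I$. \emph{Left:} $v\in I$. \emph{Right:} $v\notin I$. Each box stands for three parents.}
\label{fig:gadget}
\end{figure}

For the converse, associate with any linear order $\prec$ of $\bX$ the set
\[
I_\prec=\{v\in V: X_v\text{ is the last member of }\bB_v\}.
\]
This set is always independent: for adjacent $u,v\in I_\prec$ we would have both $X_u\prec X_v$ and $X_v\prec X_u$.

\begin{lemma}
\label{lem:lower}
If $\bbP$ is Markov with respect to a DAG $\cG$ with topological order $\prec$, then $\cG$ has at least $p(|I_\prec|)$ parameters.
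\end{lemma}

\begin{proof}
Mark every large block.
For $v\notin I_\prec$, the last member of $\bB_v$ is not $X_v$, so it is missing from at least one small block of $v$; mark one such block too.
Then marked blocks with the same last member have different owners.

Let each marked block $\bB$ charge $q^{|\bB|-1}-1$ to its last member.
The charges total
\[
n(q^5-1)+(n-|I_\prec|)(q-1).
\]
By \eqref{eq:par}, it suffices to show that each variable $U$ is charged at most $q^{|\Pa(U)|}-1$.

Suppose that $t\ge1$ blocks charge $U$, and let $\bB$ be a largest one.
By Lemma~\ref{lem:parity}(b), $\bB$ supplies $|\bB|-1$ parents of $U$.
Each of the other $t-1$ blocks contains a private variable of its owner.
The owners are all different, so these variables are distinct and lie outside $\bB$, and they too are parents of $U$.
Since $q^{t-1}\ge t$,
\[
q^{|\Pa(U)|}-1\;\ge\;q^{t-1}q^{|\bB|-1}-1\;\ge\;t\big(q^{|\bB|-1}-1\big),
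\]
which is at least the charge to $U$.
\end{proof}

As in \cite{BCGM}, hardness of the search problem is meant under Turing reductions.
A learner may return anything when the promise fails, and it is stopped if it exceeds its time bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given an instance $(\cH,k)$ of \IS, present $\bbP$ as a Bayes net on $\cG_\emptyset$.
Its tables have constant size: the last member of each block sets its bit to the parity of the block's other bits, and all remaining bits are fair.
Run the learner on $(\bX,\bbP,p(k))$, answering its independence queries by Lemma~\ref{lem:parity}(a).
If it returns a Bayes net on $\bX$, take any topological order $\prec$ and answer YES if $|I_\prec|\ge k$.
In all other cases answer NO.
Apart from the learner, this takes polynomial time.

An answer of YES is correct because $I_\prec$ is independent.
Conversely, suppose that $\cH$ has an independent set of size $k$.
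The promise holds by Lemma~\ref{lem:upper}, so the learner returns a solution.
Lemma~\ref{lem:lower} then gives $p(|I_\prec|)\le p(k)$, so $|I_\prec|\ge k$ and the answer is YES.
\end{proof}

\begin{remark}
Lemmas~\ref{lem:upper} and~\ref{lem:lower} also show that $(\cH,k)\mapsto(\bX,\bbP,p(k))$ is a many-one reduction to \LEARN.
If one wants the input net to have in-degree two, as in \cite{CMH03}, hidden nodes can concatenate the parents of a variable two at a time.
If one wants $\bbP$ to be strictly positive, let each block have odd sum with probability $1/4$.
This only multiplies \eqref{eq:cmi} by a positive constant, so the three lemmas are unchanged.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Write $p(k)=an-bk$, where $a=(q-1)(q^5+q+1)$ and $b=(q-1)^2$, and put $\alpha=1+\gamma b/(4a)$.
Run the learner for every $k\in\{0,\dots,n\}$ and keep the largest set $I_\prec$ obtained.
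Consider the run in which $k$ is the maximum size of an independent set.
Here the promise holds, and $n\le4k$ because $\cH$ is $3$-regular.
By Lemma~\ref{lem:lower},
\[
b\,(k-|I_\prec|)=p(|I_\prec|)-p(k)\le(\alpha-1)\,p(k)\le(\alpha-1)\,4ak=\gamma bk.
\]
So we find an independent set of size at least $(1-\gamma)k$, which is an $\NP$-hard task.
\end{proof}

Since $\bbP$ is easy to sample, the reduction also applies to learners with sample access, the setting of the question in \cite{BCGM}.
If such a learner ran in polynomial time and succeeded with probability $2/3$, we would have $\NP=\mathsf{RP}$.

\section{Approximating Bayes Nets}
\label{sec:samples}

We combine the rounding argument of \cite{BCD,BCGM} with the minimum distance estimate of Yatracos \cite{Yatracos}.

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Let $s=|\Sigma|$, $\eta=\eps/5$, and $M=\lceil ns/\eta\rceil$.
A \emph{candidate} is a Bayes net with at most $p$ parameters, all of them multiples of $1/M$.
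A variable with $d$ parents has $(s-1)s^d\ge d$ parameters, so a candidate has at most $p$ edges.
Its DAG can be specified by $p$ ordered pairs of variables, with loops serving as blanks.
Hence the number of candidates is $m\le n^{2p}(M+1)^p$.

Take a Bayes net for $\bbP$ with at most $p$ parameters.
In each conditional distribution, round the first $s-1$ probabilities down to multiples of $1/M$ and give the lost mass to the last.
This moves each conditional distribution by at most $\eta/n$ in total variation and produces a candidate $\bbQ^*$.
Sample the two nets together in topological order, coupling each step optimally as long as they agree.
A union bound gives $\tv(\bbP,\bbQ^*)\le\eta$.

For a signed measure $\mu$, let $\|\mu\|$ be the maximum of $|\mu(A)|$ over the at most $m^2$ sets $A=\{\bm{x}:\bbQ_1(\bm{x})>\bbQ_2(\bm{x})\}$, where $\bbQ_1$ and $\bbQ_2$ are candidates.
For two distributions, the distance in this seminorm is at most their total variation distance, with equality when both are candidates.
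Let $\widehat{\bbP}$ be the empirical distribution of $\lceil\ln(2m^2/\delta)/(2\eta^2)\rceil$ samples, a number within the stated bound.
By Hoeffding's inequality and a union bound, $\|\widehat{\bbP}-\bbP\|\le\eta$ with probability at least $1-\delta$.
Output a candidate $\bbQ$ that minimizes $\|\bbQ-\widehat{\bbP}\|$.
On this event,
\[
\tv(\bbQ,\bbQ^*)=\|\bbQ-\bbQ^*\|\le2\|\bbQ^*-\widehat{\bbP}\|\le4\eta,
\]
and so $\tv(\bbP,\bbQ)\le5\eta=\eps$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Three parity checks per vertex turn a maximum independent set into a Bayes net with the fewest parameters.
This proves the hardness theorem of \cite{BCGM} from a textbook $\NP$-complete problem, and it gives a multiplicative gap.
We chose the constants for ease of proof.
The instances of \cite{CHM04} are better in respects that the theorem does not concern: they have at most nine states per variable, admit solutions of in-degree three, and are perfect with respect to a DAG with hidden variables.

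Our factor $\alpha$ is very close to $1$, which leaves the following question.
\begin{quote}
For variables over one fixed alphabet, and with an independence oracle, does Corollary~\ref{cor:gap} hold for \emph{every} constant $\alpha>1$?
\end{quote}

\begin{thebibliography}{99}
\small

\bibitem{ALMSS}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
\emph{Journal of the ACM}, 45(3):501--555, 1998.

\bibitem{BF}
P.~Berman and T.~Fujito.
On approximation properties of the independent set problem for low degree graphs.
\emph{Theory of Computing Systems}, 32:115--132, 1999.

\bibitem{BCGM}
A.~Bhattacharyya, D.~Choo, S.~Gayen, and D.~Myrisiotis.
Learnability of parameter-bounded Bayes nets.
arXiv:2407.00927, 2024.

\bibitem{Borradaile}
G.~Borradaile, J.~Iglesias, T.~Migler, A.~Ochoa, G.~Wilfong, and L.~Zhang.
Egalitarian graph orientations.
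arXiv:1212.2178, 2012.

\bibitem{BM}
N.~A. Borsik and P.~Madarasi.
Separable convex optimization over indegree polytopes.
arXiv:2509.06182, 2025.

\bibitem{Bouckaert}
R.~R. Bouckaert.
Properties of Bayesian belief network learning algorithms.
In \emph{UAI}, 1994. arXiv:1302.6792.

\bibitem{BCD}
J.~Brustle, Y.~Cai, and C.~Daskalakis.
Multi-item mechanisms without item-independence: Learnability via robustness.
In \emph{EC}, 2020.

\bibitem{Chickering02}
D.~M. Chickering.
Optimal structure identification with greedy search.
\emph{Journal of Machine Learning Research}, 3:507--554, 2002.

\bibitem{CHM04}
D.~M. Chickering, D.~Heckerman, and C.~Meek.
Large-sample learning of Bayesian networks is NP-hard.
\emph{Journal of Machine Learning Research}, 5:1287--1330, 2004.

\bibitem{CMH03}
D.~M. Chickering, C.~Meek, and D.~Heckerman.
Large-sample learning of Bayesian networks is NP-hard.
In \emph{UAI}, 2003. arXiv:1212.2468.

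\bibitem{FSS}
H.~Fleischner, G.~Sabidussi, and V.~I. Sarvanov.
Maximum independent sets in 3- and 4-regular Hamiltonian graphs.
\emph{Discrete Mathematics}, 310:2742--2749, 2010.

\bibitem{GJ}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}.
W.~H. Freeman, 1979.

\bibitem{GP}
D.~Geiger and J.~Pearl.
Logical and algorithmic properties of conditional independence and graphical models.
\emph{Annals of Statistics}, 21(4):2001--2021, 1993.

\bibitem{LDLL}
S.~L. Lauritzen, A.~P. Dawid, B.~N. Larsen, and H.-G. Leimer.
Independence properties of directed Markov fields.
\emph{Networks}, 20(5):491--505, 1990.

\bibitem{Pearl}
J.~Pearl.
\emph{Probabilistic Reasoning in Intelligent Systems}.
Morgan Kaufmann, 1988.

\bibitem{Pena}
J.~M. Pe\~na.
Finding consensus Bayesian network structures.
arXiv:1101.1715, 2011.

\bibitem{Studeny}
M.~Studen\'y.
\emph{Probabilistic Conditional Independence Structures}.
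Springer, 2005.

\bibitem{Yatracos}
Y.~G. Yatracos.
Rates of convergence of minimum distance estimators and Kolmogorov's entropy.
\emph{Annals of Statistics}, 13(2):768--774, 1985.

\end{thebibliography}

\end{document}
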